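# Multi-agent submodular maximization: the price of differentially private policy sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies $N$ agents that maximize a public monotone submodular utility on $n\ge\kappa N$ policies. Each agent selects at most $\kappa$ policies from a set known only to itself, and this set must be protected by pure $\varepsilon$-differential privacy, $0<\varepsilon\le1$. Let $\eta=\varepsilon/(\kappa\ln n)$. We give a polynomial-time algorithm, in which a trusted coordinator makes only public announcements, whose expected utility is an $\Omega(\eta)$ fraction of the optimum with no additive error. We then prove three converses. For sufficiently large teams and ground sets, no jointly private algorithm exceeds the ratio $O(\eta\log^6(1/\eta))$, even with secret channels and unlimited computation. With public announcements, the optimal ratio is $\Theta(\eta+1/\sqrt N)$. With no coordinator and an eavesdropper on every message, it is $\Theta(1/\sqrt N)$, which is attainable without communication. The last two results hold when $n$ is at least a fixed polynomial in $\kappa N$.

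## I. Introduction

A team $\mathcal A$ of $N$ agents shares a normalized, monotone, submodular utility $f:2^{\mathcal U}\to\mathbb R_{\ge0}$, given by a value oracle. The ground set $\mathcal U$ has $n$ policies and is partitioned into catalogues $\mathcal U_a$, $a\in\mathcal A$. These data and an integer $\kappa\ge1$ are public. Agent $a$ can execute only the policies in some $\mathcal P_a\subseteq\mathcal U_a$, and at most $\kappa_a\le\kappa$ of them. Its *type* $x_a=(\mathcal P_a,\kappa_a)$ is private. The team's benchmark is

$$\mathrm{OPT}=\max\Big\{f\Big(\bigcup_a\mathcal R_a\Big)\ :\ \mathcal R_a\subseteq\mathcal P_a,\ |\mathcal R_a|\le\kappa_a\Big\}.\tag{1}$$

An algorithm produces feasible selections $\bar{\mathcal R}_a$ with union $\bar{\mathcal R}$. It has *ratio* $\rho$ if $\mathbb E f(\bar{\mathcal R})\ge\rho\,\mathrm{OPT}$ for all types. Throughout,

$$0<\varepsilon\le1,\qquad n\ge\max\{3,\kappa N\},\qquad \eta=\frac{\varepsilon}{\kappa\ln n}.$$

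Rezazadeh and Kia [1] asked how much utility such a team must give up for privacy. Their algorithm limits to $\gamma$ the probability with which an eavesdropper can predict that a given policy is selected. This protects the final random draw, but the broadcast belief vectors still disclose members of $\mathcal P_a$. Moreover, [1] does not show that its loss is necessary. We study the question for a guarantee that covers the whole type and holds even if all other agents collude.

**Definition 1:** A random variable whose law depends on the types is *$\varepsilon$-private for $a$* if changing $x_a$ multiplies the probability of any event by at most $e^\varepsilon$ [2]. We consider three classes of algorithms. Transcripts are discrete.

- *Jointly private* [3]: for each $a$, the selections of all other agents, taken together, are $\varepsilon$-private for $a$. Communication is unrestricted.
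- *Billboard* [4]: a trusted coordinator with access to the types publishes a transcript that is $\varepsilon$-private for every agent. Each agent selects using the transcript, its type and fresh coins.
- *Open* (the fully interactive local model, cf. [5]): there is no coordinator. Each message and each selection depends on the agent's type, its coins and the earlier messages. The transcript of all messages is $\varepsilon$-private for every agent.

Given $N,\kappa,n,\varepsilon$, let $\rho_{\rm joint}$, $\rho_{\rm bill}$ and $\rho_{\rm open}$ be the best ratios that these classes can guarantee for all public data, with no limit on computation.

Billboard algorithms are jointly private [4, Lemma 9]. Our results are as follows, with $L=\lceil\log_2(1/\eta)\rceil$ and absolute constants.

| Class | Optimal ratio | Condition for the converse |
|---|---|---|
| Jointly private | between $\Omega(\eta)$ and $O(\eta L^6)$ | $N\ge2^{L^2}$ and $\ln n\ge3L^2$ |
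| Billboard | $\Theta(\eta+1/\sqrt N)$ | $n\ge(2\kappa\min\{N,\lceil\eta^{-2}\rceil\})^{84}$ |
| Open | $\Theta(1/\sqrt N)$ | $n\ge(2\kappa N)^{84}$ |

All guarantees are attained in polynomial time. For example, fix $\varepsilon$ and $\kappa$, and let $n$ be a large polynomial in $N$. Privacy then costs a factor of order $\sqrt N$ on an open network and $\log N$ with a billboard. Secret advice to individual agents saves at most a further factor $O((\log\log N)^6)$.

Without privacy, sequential greedy selection has ratio $1/2$ [6]. Continuous greedy reaches $1-1/e$ [7] and can be distributed [8]. Work on differentially private submodular maximization, such as [9]–[12], protects the data that define $f$, treats the constraint as public and incurs an additive error. In (1) the constraint itself is sensitive.

Private preferences have been studied in allocation problems. Near-optimal welfare is possible with sufficiently many copies of each good [4], and edge-private matching protocols use logarithmic capacities [13]. Closest to our problem is the work of Blum, Morgenstern, Sharma and Smith [14]. For utilities that are sums of concave functions of the loads on $m$ resources, they obtain ratio $\Omega(\varepsilon/(\log N\log(Nm/\delta)))$ under $(\varepsilon,\delta)$-privacy. Their players arrive in adversarial order, whereas we choose the schedule. These methods rely on noisy counts, and a general value oracle offers no resources to count. We instead publish a set of policies that stands in for the agents' secret choices.

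Several ingredients come from earlier work. Our threshold test, and the use of subsampling to turn one-sided into two-sided privacy, are due to Ghazi et al. [11], building on [9]. Our buckets resemble sample-and-aggregate [15], and doubling epochs are familiar from online allocation [16]. The converses use group privacy as packing arguments do [17]. Two of them combine the matroid construction of Balcan and Harvey [18], a standard random sampler [19], and the device of hiding useful items among common ones [20].

## II. Notation

We write $[m]=\{1,\dots,m\}$, $\Delta(S'|S)=f(S\cup S')-f(S)$ and $\Delta(p|S)=\Delta(\{p\}|S)$. Submodularity means that $\Delta(p|S)$ is nonincreasing in $S$. Ties are broken by a fixed public order. Auxiliary symbols introduced in a proof are local to it. Constants are not optimized.

## III. Problem Reformulation

As in [1], we split agents into sub-agents that select at most one policy each. To keep $\kappa_a$ hidden, every agent has exactly $\kappa$ sub-agents. The first $\kappa_a$ of them have policy set $\mathcal P_s=\mathcal P_a$, and the others have $\mathcal P_s=\emptyset$. There are $K=\kappa N$ sub-agents, and the optimum is unchanged.

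For $C\subseteq\mathcal U$, define the *gain*

$$g_s(C)=\max_{p\in\mathcal P_s}\Delta(p|C),$$

and let $p_s(C)$ be the maximizer. A sub-agent with an empty policy set has gain zero and never acts. If $O$ consists of at most one policy from each sub-agent in a set $\mathcal S$, then

$$f(O)\le f(C)+\sum_{s\in\mathcal S}g_s(C).\tag{2}$$

This holds even when $C$ is infeasible or contains policies that no agent can execute. It therefore suffices to build a differentially private set $C$, called the *board*, for which both terms on the right of (2) can be charged to the utility that the agents collect.

## IV. Private Policy Selection

Set

$$\sigma=\frac{\varepsilon}{4\kappa},\qquad r=\lceil128\ln n\rceil,\qquad T=\lceil\log_4(8K)\rceil,\qquad\beta_i=2^{\,i-T-2}\quad(i\in[T]).$$

Each sub-agent receives an independent public label $\tau(s)$. The label equals $i$ with probability $\beta_i$, and equals $\infty$ with the remaining probability, which exceeds $1/2$.

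The coordinator keeps a secret sample of the selections in buckets $H_1,\dots,H_r$. For a policy with $\Delta(p|C)>0$, the score

$$\zeta(p)=\sum_{j=1}^r\Big(1-\frac{\Delta(p|C\cup H_j)}{\Delta(p|C)}\Big)$$

measures how redundant the sample makes $p$. To *test* $p$ is to add it to $C$ with probability

$$\min\{1,\ e^{(\zeta(p)-r/2)/4}\}.\tag{3}$$

The transcript consists of the labels and the outcomes of all tests. Reports to the coordinator, including their timing, are secret.

**Algorithm 1** Greedy selection against a public board

```
Init: C ← ∅; publish the labels τ(s)
for epoch i = 1, ..., T do
    C_i ← C; empty all buckets
    for each w ∈ U with Δ(w|C_i) > 0, by nondecreasing Δ(w|C_i), do
        u ← Δ(w|C_i)/4
        for each sub-agent s do
            Refresh(u)
            if τ(s) = i, p_s(C_i) = w and g_s(C) ≥ u then
                s selects p_s(C) and reports it
                with probability σ, the coordinator records it
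                    in a uniformly random bucket
Return to each agent the policies selected by its sub-agents
```

**Algorithm 2** Refresh($u$)

```
repeat
    for each p ∈ U in turn: if Δ(p|C) ≥ u then test p
until a complete pass adds nothing to C
```

**Theorem 4.1 (Performance of Algorithm 1)** *Algorithm 1 makes $O(n^4\ln n)$ oracle calls, and for all types*

$$\mathbb E f(\bar{\mathcal R})\ge\frac{\sigma}{260\,r}\,\mathrm{OPT}=\Omega(\eta)\,\mathrm{OPT}.$$

**Theorem 4.2 (Privacy of Algorithm 1)** *Algorithm 1 is a billboard algorithm in the sense of Definition 1.*

The proofs are in the appendix. Privacy rests on a symmetry: a secret policy lowers the marginal value of $p$ by exactly as much as $p$ lowers the marginal value of the secret policy. Its influence is therefore used up as the board grows. Visiting small gains first prevents one valuable policy from influencing many cheap ones. Gains can fall out of this order as the board grows, and the epochs repair this at a constant total cost.

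The two privacy notions are related as follows. If types are independent under an observer's prior, the transcript raises the probability of $p\in\mathcal P_a$ by a factor of at most $e^\varepsilon$. Since $\bar{\mathcal R}_a\subseteq\mathcal P_a$, the guessing bound of [1] holds with $\gamma=e^\varepsilon\max_p\Pr[p\in\mathcal P_a]$. An observer who already knows $x_a$ can, however, reconstruct the selection.

We also need a rule that uses no communication. It relies on local greedy lists, in the spirit of [20], [21].

**Proposition 4.1 (Selection without communication)** *Let $k=\lceil\sqrt N\rceil$. Suppose each agent greedily builds a set $G_a\subseteq\mathcal P_a$ of $\min\{|\mathcal P_a|,k\kappa_a\}$ policies, splits it into $k$ possibly empty parts of size at most $\kappa_a$, and selects a uniformly random part. This rule has ratio $1/(4\sqrt N)$.*

## V. Limits of Private Policy Selection

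The first converse shows that, for large teams, Algorithm 1 is nearly optimal among all jointly private algorithms.

**Theorem 5.1 (Jointly private algorithms)** *Let $L=\lceil\log_2(1/\eta)\rceil$. If $N\ge2^{L^2}$ and $\ln n\ge3L^2$, then*

$$\Omega(\eta)\le\rho_{\rm joint}\le4300\,L^6\eta.$$

*The upper bound holds already for coverage functions.*

In the proof, the agents are the leaves of a binary tree, and each can cover the targets stored at its ancestors. Without its sibling, a subtree cannot tell its own targets from those of its parent. Privacy thus forces it to cover both at almost the same rate. Repeated up the tree, this exhausts the agents' budgets on duplicated work.

For billboard algorithms the logarithmic gap disappears and small teams are covered too.

**Theorem 5.2 (Billboard algorithms)** *If $n\ge(2\kappa\min\{N,\lceil\eta^{-2}\rceil\})^{84}$, then $\rho_{\rm bill}=\Theta(\eta+1/\sqrt N)$.*

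For fixed $\varepsilon$ and $\kappa$, this condition holds for all large $n$, whatever $N$ is. The last theorem concerns the eavesdropper of [1], who reads every message.

**Theorem 5.3 (Open algorithms)** *If $n\ge(2\kappa N)^{84}$, then*

$$\frac1{4\sqrt N}\le\rho_{\rm open}\le\frac{56}{\sqrt N}.$$

In this regime, no network topology or number of rounds improves the worst-case ratio of Proposition 4.1 by more than a constant factor. The statement is information-theoretic. It does not exclude cryptographic emulation of a coordinator against a computationally bounded adversary.

## VI. Conclusion

We gave a polynomial-time algorithm that protects each agent's entire type under pure differential privacy and keeps an $\Omega(\varepsilon/(\kappa\ln n))$ fraction of the optimum for every monotone submodular utility. Under the stated size conditions, we determined the optimal ratio up to constants for billboard and open algorithms. For jointly private algorithms we determined it up to a factor polylogarithmic in $1/\eta$. Removing that factor, treating joint privacy for smaller teams, and finding the optimal ratios under $(\varepsilon,\delta)$-privacy remain open.

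## References

[1] N. Rezazadeh and S. S. Kia, "Distributed submodular maximization: trading performance for privacy," *IEEE CDC*, 2022.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: incentives and privacy," *ITCS*, 2014.

[4] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu, "Private matchings and allocations," *STOC*, 2014; arXiv:1311.2828.

[5] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[6] M. Fisher, G. Nemhauser, and L. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Math. Programming Study*, 1978.

[7] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

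[8] A. Robey, A. Adibi, B. Schlotfeldt, G. J. Pappas, and H. Hassani, "Optimal algorithms for submodular maximization with distributed constraints," *L4DC*, 2021.

[9] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," *SODA*, 2010.

[10] M. Mitrovic, M. Bun, A. Krause, and A. Karbasi, "Differentially private submodular maximization: data summarization in disguise," *ICML*, 2017.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon, "Individualized privacy accounting via subsampling with applications in combinatorial optimization," *ICML*, 2024.

[12] R. Zadicario and T. Milo, "Differentially private submodular maximization with a knapsack constraint," arXiv:2606.14951, 2026.

[13] M. Dinitz, G. Z. Li, Q. C. Liu, and F. Zhou, "Edge-private matching kernels through local decoding," arXiv:2501.00926.

[14] A. Blum, J. Morgenstern, A. Sharma, and A. Smith, "Privacy-preserving public information for sequential games," *ITCS*, 2015.

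[15] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," *STOC*, 2007.

[16] S. Agrawal, Z. Wang, and Y. Ye, "A dynamic near-optimal algorithm for online linear programming," *Operations Research*, 2014.

[17] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[18] M.-F. Balcan and N. Harvey, "Learning submodular functions," *STOC*, 2011.

[19] D. Zuckerman, "Randomness-optimal oblivious sampling," *Random Structures & Algorithms*, 1997.

[20] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," *STOC*, 2014.

[21] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause, "Distributed submodular maximization: identifying representative elements in massive data," *NIPS*, 2013.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

## VII. Appendix

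### A. The algorithms

**Proof of Theorem 4.1.** Each sub-agent selects at most once, so the output is feasible. Since $T,K\le n$, there are at most $n^3$ calls to Refresh. Every pass either ends its call or adds a new policy to $C$. Hence there are at most $n^3+n$ passes and $2n^4$ tests. A test takes $O(r)$ oracle calls, which gives the stated count.

Write $F=\mathbb E f(\bar{\mathcal R})$, and let $C_{T+1}$ be the final board.

*Step 1: the value of the board.* Call a run *good* if every policy added to the board has $\zeta(p)>r/4$ when it is added. By (3), a run fails to be good with probability at most $2n^4e^{-r/16}\le2n^{-4}\le1/8$.

Suppose a good run adds $p$ to the current board $C$. Then some bucket satisfies $\Delta(p|C\cup H_j)\le\frac34\Delta(p|C)$. Since $H_j\subseteq\bar{\mathcal R}$, also $\Delta(p|C\cup\bar{\mathcal R})\le\frac34\Delta(p|C)$. Summing over all additions gives $\Delta(C_{T+1}|\bar{\mathcal R})\le\frac34f(C_{T+1})$. Thus, in a good run,

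$$f(C_{T+1})\le4f(\bar{\mathcal R}).\tag{4}$$

*Step 2: one epoch.* Let $\mathcal S_i=\{s:\tau(s)\ge i\}$ and $D_i=\sum_{s\in\mathcal S_i}g_s(C_i)$. A sub-agent with $g_s(C_i)>0$ has exactly one *turn* in epoch $i$, namely its iteration with $w=p_s(C_i)$. At that turn $u=g_s(C_i)/4$.

Call $s\in\mathcal S_i$ *eligible* if $g_s(C)\ge u$ after the Refresh of its turn. Let $W_i$ be the sum of $g_s(C_i)$ over eligible sub-agents. Gains never increase, so

$$D_{i+1}\le D_i/4+W_i.\tag{5}$$

Let $s$ be eligible, and put $p=p_s(C)$ at its turn. The last pass of Refresh tested $p$ and did not add it. By (3), $\zeta(p)<r/2$, and therefore

$$\frac1r\sum_j\Delta(p|H_j)\ge\frac1r\sum_j\Delta(p|C\cup H_j)\ge\frac{\Delta(p|C)}2\ge\frac{g_s(C_i)}8.$$

On the event $\tau(s)\ge i$, the board and buckets up to this moment do not depend on the value of $\tau(s)$. Conditional on them, $p$ is therefore selected and recorded with probability at least $\beta_i\sigma$, in a uniformly random bucket.

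Summing over $s$, the expected value of $\sum_jf(H_j)$ at the end of the epoch is at least $\beta_i\sigma\,\mathbb EW_i/8$. This sum never exceeds $rf(\bar{\mathcal R})$, so

$$\mathbb EW_i\le\frac{8rF}{\sigma\beta_i}.\tag{6}$$

*Step 3: all epochs.* Every gain is at most OPT, so $D_1\le K\,\mathrm{OPT}$. Also $\sum_{i\le T}4^{i-T}/\beta_i=4\sum_{i\le T}2^{i-T}\le8$. Iterating (5) and using (6),

$$\mathbb ED_{T+1}\le4^{-T}K\,\mathrm{OPT}+\sum_{i\le T}4^{i-T}\,\mathbb EW_i\le\frac{\mathrm{OPT}}8+\frac{64r}\sigma F.$$

Assign the policies of an optimal solution to distinct sub-agents that can execute them. Let $O$ keep those whose sub-agent has label $\infty$. Each is kept with probability at least $1/2$. Expanding $f(O)$ into marginal values in a fixed order and using submodularity gives $\mathbb Ef(O)\ge\mathrm{OPT}/2$.

In a good run, (2) and (4) give $f(O)\le4f(\bar{\mathcal R})+D_{T+1}$. In every run, $f(O)\le\mathrm{OPT}$. Hence

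$$\frac{\mathrm{OPT}}2\le\frac{\mathrm{OPT}}8+4F+\frac{\mathrm{OPT}}8+\frac{64r}\sigma F.$$

As $r/\sigma\ge4$, we obtain $\mathrm{OPT}\le260\,rF/\sigma$. ∎

**Proof of Theorem 4.2.** The transcript determines the board at every moment, so each agent can recover its selections from the transcript and its type. It remains to show that the transcript is private.

Allow the sub-agents to have arbitrary policy sets, and fix one sub-agent $s$. Draw all recording coins and bucket indices in advance. Condition on them and on the labels, except for the recording coin of $s$. Fix a transcript $B$. Let $Q(B)$ be its probability when that coin says not to record, and $Q'(B)$ its probability otherwise. Note that $Q$ does not depend on $\mathcal P_s$.

Along $B$, all selections and buckets are determined. So $Q(B)$ and $Q'(B)$ are products of outcome probabilities over the same sequence of tests. We claim that

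$$Q'(B)\le e\,Q(B).\tag{7}$$

This is clear if $s$ selects nothing. Otherwise, suppose it selects $p^*$ in epoch $i$ at threshold $u_0$. At that moment $\Delta(p^*|C)\le g_s(C_i)=4u_0$. Let $H$ denote the evolving contents of its bucket in the run where it is not recorded.

The scores in the two runs differ only during the rest of epoch $i$. There,

$$\zeta'(p)-\zeta(p)=\frac{\Delta(p|C\cup H)-\Delta(p|C\cup H\cup\{p^*\})}{\Delta(p|C)}=\frac{\Delta(p^*|C\cup H)-\Delta(p^*|C\cup H\cup\{p\})}{\Delta(p|C)}\ge0.$$

By (3), a test outcome that does not add $p$ is no more likely when $p^*$ is recorded. An outcome that adds $p$ becomes more likely by a factor of at most $e^{(\zeta'(p)-\zeta(p))/4}$.

Thresholds do not decrease within an epoch, so every denominator above is at least $u_0$. When $p$ is added, the last numerator is exactly the resulting drop in $\Delta(p^*|C\cup H)$. This quantity starts at no more than $4u_0$, never increases and stays nonnegative. The score differences over all additions thus sum to at most $4$, proving (7).

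The probability of $B$ is $(1-\sigma)Q(B)+\sigma Q'(B)$. For every $\mathcal P_s$, it lies between $(1-\sigma)Q(B)$ and $(1-\sigma+e\sigma)Q(B)$. Changing $\mathcal P_s$ therefore multiplies it by at most

$$1+\frac{e\sigma}{1-\sigma}\le1+\frac\varepsilon\kappa\le e^{\varepsilon/\kappa}.$$

Remove the conditioning, and change the $\kappa$ sub-agents of an agent one at a time. ∎

**Proof of Proposition 4.1.** Let $F=\mathbb Ef(\bar{\mathcal R})$ and $G=\bigcup_aG_a$. Shifting all chosen part indices cyclically gives $k$ identically distributed selections whose union is $G$. Hence $f(G)\le kF$.

Let $\bar{\mathcal R}_{<a}$ be the selection of the agents preceding $a$ in a fixed order. By independence and subadditivity,

$$f(G_a)\le\mathbb Ef(\bar{\mathcal R}_{<a})+\mathbb E\Delta(G_a|\bar{\mathcal R}_{<a})\le F+k\,\mathbb E\Delta(\bar{\mathcal R}_a|\bar{\mathcal R}_{<a}).$$

Summing gives $\sum_af(G_a)\le(N+k)F$.

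Let $O_a$ be agent $a$'s part of an optimal solution. If $O_a\not\subseteq G_a$, then $|G_a|=k\kappa_a>0$, and the greedy rule gives $\Delta(p|G_a)\le f(G_a)/(k\kappa_a)$ for all $p\in\mathcal P_a$. In every case $\Delta(O_a|G_a)\le f(G_a)/k$. Therefore

$$\mathrm{OPT}\le f(G)+\frac1k\sum_af(G_a)\le\Big(k+\frac Nk+1\Big)F\le4\sqrt N\,F.\qquad∎$$

### B. Jointly private algorithms

Each converse exhibits public data and a distribution of types under which $\mathbb Ef(\bar{\mathcal R})/\mathbb E\,\mathrm{OPT}$ is small. We may use fewer agents or policies than allowed. Extra agents receive empty policy sets, and extra policies have zero marginal value.

**Proof of Theorem 5.1.** The lower bound follows from Theorems 4.1 and 4.2. For the upper bound, note that the hypotheses imply $L\ge2$. Put

$$J=L^2,\qquad q=\Big\lfloor\frac{\ln n}{3L^2}\Big\rfloor\ge1,\qquad b=\kappa q,$$

and assume $N=2^J$.

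*Step 1: the instance.* The agents are the leaves, at height $0$, of a complete binary tree of height $J$. Each node $v$ at height $j$ owns a set $I_v$ of

$$m_j=b\,2^{\,j-\lfloor j/L\rfloor}$$

targets. The sets $I_v$ form a uniformly random partition of a fixed target set $X$ into parts of these sizes. Height $j$ holds $d_j=bN2^{-\lfloor j/L\rfloor}$ targets in total, so $|X|=\sum_jd_j\le2LbN$.

The catalogue of each agent has one policy for each $q$-subset of $X$, and $f$ counts the targets covered. Since $b\le1/\eta\le2^L$ and $2L\le2^L$, we have $|X|\le2^{2L^2}$. The number of policies is thus at most $N|X|^q\le2^{3L^2q}\le n$.

Let $X_a$ be the union of the sets $I_v$ along the path from leaf $a$ to the root. Agent $a$ has budget $\kappa$ and can execute exactly the $q$-subsets of $X_a$. Its type depends only on $X_a$, and it covers at most $b$ targets. Each agent can cover its own leaf set, so $\mathrm{OPT}=bN$.

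Fix a jointly private algorithm and a base height $i\le J-2L$. For a node $v$ at height $j\ge i$ and a target $x$, let $\lambda_v(x)$ be the fraction of the height-$i$ subtrees within $v$'s subtree in which some agent covers $x$. Let $\alpha_j$ be the expected average of $\lambda_v(x)$ over nodes $v$ at height $j$ and targets $x\in I_v$.

Then $d_i\alpha_i$ is the expected number of covered targets at height $i$. A height-$i$ subtree covers at most $b2^i$ targets, so $\sum_x\lambda_v(x)\le b2^i$. Consequently

$$\alpha_{i+2L}\le\frac{b2^i}{m_{i+2L}}\le2^{-L}.\tag{8}$$

*Step 2: comparing adjacent heights.* Fix $i\le j<J$ and put $\theta=1/(8L)$. Let $\mathcal V$ be the set of left children at height $j$, and let $G$ be the $N/2$ agents in their subtrees.

For each $v\in\mathcal V$, condition on the union $M_v=I_v\cup I_{\mathrm{parent}(v)}$. Condition also on the sets owned by all nodes other than those in $\mathcal V$ and their parents. The types of $G$ are now fixed, while the sets $I_v\subseteq M_v$, $v\in\mathcal V$, are independent uniform $m_j$-subsets. Define

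$$Y=\sum_{v\in\mathcal V}\sum_{x\in I_v}\lambda_v(x),\qquad \mu=\pi\sum_{v\in\mathcal V}\sum_{x\in M_v}\lambda_v(x),\qquad\pi=\frac{m_j}{m_j+m_{j+1}}\le\frac12.$$

The functions $\lambda_v$ for $v\in\mathcal V$, and hence $\mu$, are determined by the selections of $G$.

The moment generating function of a sum sampled without replacement is at most that of the same sum sampled with replacement [22, Theorem 4]. Also $e^{\theta\lambda}\le1+(e^\theta-1)\lambda$ for $\lambda\in[0,1]$. So for any *fixed* selections of $G$,

$$\mathbb E\exp\big(\theta Y-(e^\theta-1)\mu\big)\le1,\tag{9}$$

where the expectation is over the uniform subsets $I_v$.

Let $Q$ be the law of the selections of $G$ when all other agents have type $(\emptyset,\kappa)$. It does not depend on how the sets $M_v$ are split. Changing those $N/2$ types one at a time, joint privacy bounds the actual law of the selections of $G$ by $e^{\varepsilon N/2}Q$, for every split. Under the actual joint law of splits and selections, the left side of (9) is therefore at most $e^{\varepsilon N/2}$. Jensen's inequality and $e^\theta-1\le\theta+\theta^2$ give

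$$\mathbb EY\le(1+\theta)\,\mathbb E\mu+\frac{\varepsilon N}{2\theta}.$$

Remove the conditioning and add the same inequality for the right children. The function $\lambda$ of a parent is the average of those of its two children. Dividing by $d_j$, we thus get

$$\alpha_j\le(1+\theta)\big(\pi\alpha_j+(1-\pi)\alpha_{j+1}\big)+\frac{\varepsilon N}{\theta d_j}.$$

Now $1-(1+\theta)\pi\ge(1-\theta)(1-\pi)\ge1/4$ and $(1+\theta)/(1-\theta)\le1+4\theta$. Rearranging,

$$\alpha_j\le\Big(1+\frac1{2L}\Big)\alpha_{j+1}+\frac{32L\varepsilon N}{d_j}.\tag{10}$$

*Step 3: summation.* Apply (10) for $j=i,\dots,i+2L-1$. In this range $d_j\ge d_i/4$. Together with (8), this gives

$$d_i\alpha_i\le e\,2^{-L}d_i+256e\,L^2\varepsilon N.$$

There are at most $L^2$ base heights. The remaining $2L$ heights hold at most $8L2^{-L}bN$ targets. Hence

$$\frac{\mathbb Ef(\bar{\mathcal R})}{bN}\le(2e+8)L2^{-L}+256e\,L^4\frac\varepsilon b.$$

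Finally, $2^{-L}\le\eta$, and $q\ge\ln n/(6L^2)$ gives $\varepsilon/b\le6L^2\eta$. The ratio is at most $14L\eta+4200L^6\eta\le4300L^6\eta$. ∎

### C. Billboard and open algorithms

Both proofs use one construction. Assume $n\ge(2\kappa N)^{84}$ and set

$$k=\lceil\sqrt N\rceil,\quad m=\kappa k,\quad y=\lfloor n^{1/21}\rfloor,\quad V=[y^{20}],\quad W=|V|^m,\quad w=y^4m,\quad b=6m.$$

Then $y\ge(2\kappa N)^4\ge16Nm$ and $\ln n\le22\ln y$.

We use $W^2$ arrays, indexed by $z\in Z$, each with $y^4$ rows in $V^m$. Let $\mathcal T_z\subseteq V$ be the set of entries of array $z$, so that $|\mathcal T_z|\le w$. For $J\subseteq Z$, let $\mathcal T(J)=\bigcup_{z\in J}\mathcal T_z$. For a function $\psi$ on $V^m$, write $\psi[z]$ for its mean over the rows of array $z$, and $\bar\psi$ for its mean over $V^m$.

**Lemma 7.1** *The arrays can be chosen so that:*

*(i) $|\mathcal T(J)|\ge(w-b)|J|$ whenever $|J|\le2N$.*

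*(ii) For every $\psi:V^m\to[0,1]$, fewer than $W$ indices have $\psi[z]>\bar\psi+1/y$, and fewer than $W$ have $\psi[z]<\bar\psi-1/y$.*

*Proof.* Choose all entries independently and uniformly.

For (i), let $|J|=j\in[2N]$ and expose the $jw\le y^5$ entries of these arrays in order. Each repeats an earlier entry with conditional probability at most $jw/|V|$. So at least $bj$ repetitions occur with probability at most $((jw)^2/|V|)^{bj}\le W^{-3j}$. There are at most $W^{2j}$ sets $J$ of size $j$. Thus (i) fails with probability at most $\sum_{j\ge1}W^{-j}<1/2$.

For (ii), fix $W$ arrays and a set $E\subseteq V^m$. By Hoeffding's inequality, the fraction of their rows in $E$ exceeds $|E|/W+1/y$ with probability at most $e^{-2y^2W}$. There are at most $(2|Z|)^W$ choices of the arrays and $E$, and $\ln|Z|=40m\ln y\le y^2$. The union bound is at most $(2e^{-y^2})^W<1/2$.

Outside this event, the pooled rows of any $W$ arrays are within total variation distance $1/y$ of uniform. Any $W$ indices violating the same inequality in (ii) would contradict this. ∎

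Fix such arrays. Adapting [18], define for $Y\subseteq V$

$$h(Y,J)=|Y\cup\mathcal T(J)|-(w-2b)|J|,\qquad\phi(Y)=\min\Big\{bN,\ \min_{|J|\le N}h(Y,J)\Big\}.$$

**Lemma 7.2** *The function $\phi$ is normalized, monotone and submodular, and $\phi(Y)\le2b+|Y\setminus\mathcal T_z|$ for every $z$. If $|Y|\le bN$ and $|Y\cap\mathcal T_z|\le b$ for all $z$, then $\phi(Y)=|Y|$.*

*Proof.* By Lemma 7.1(i),

$$h(Y,J)\ge|Y\setminus\mathcal T(J)|+b|J|\qquad\text{for }|J|\le2N.\tag{11}$$

Together with $h(Y,\emptyset)=|Y|$, this gives normalization and the last claim. Monotonicity is clear, and $J=\{z\}$ gives the upper bound.

For submodularity, note that $\phi(Y)\le h(Y,J)$ whenever $|J|\le2N$, since (11) gives $h(Y,J)\ge bN$ when $|J|>N$. Moreover, $h$ is a coverage function minus a modular function on the disjoint union of $V$ and $Z$, so it is submodular in the pair $(Y,J)$. If $\phi(Y)=h(Y,J)$ and $\phi(Y')=h(Y',J')$ with $|J|,|J'|\le N$, then

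$$\phi(Y\cup Y')+\phi(Y\cap Y')\le h(Y\cup Y',J\cup J')+h(Y\cap Y',J\cap J')\le\phi(Y)+\phi(Y').$$

Otherwise one of $\phi(Y),\phi(Y')$ equals $bN$, and the inequality follows from monotonicity. ∎

*The instance.* Let $\mathcal U_a=\{a\}\times[m]\times V$, which uses $Nm|V|\le y^{21}\le n$ policies. Let $f(S)$ be $\phi$ of the set of last coordinates of $S$. This function is normalized, monotone and submodular.

Draw $z$ uniformly. Independently for each agent $a$, draw a uniform row of array $z$ and a uniform set of $\kappa$ *fresh* positions in $[m]$. Replace the entries in those positions by independent uniform elements of $V$, obtaining $\xi_a\in V^m$. The agent has budget $\kappa$ and policy set $\mathcal P_a=\{(a,i,\xi_{a,i}):i\in[m]\}$. It is not told which positions are fresh.

The $\kappa N$ fresh entries fail to be distinct with probability at most $(\kappa N)^2/|V|\le1/4$. Some set $\mathcal T_{z'}$ contains at least $b$ of them with probability at most $W^2(\kappa Nw/|V|)^b\le1/W\le1/4$. By Lemma 7.2, $\mathbb E\,\mathrm{OPT}\ge\kappa N/2$.

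Let $\kappa Y_a$ be the number of fresh positions that agent $a$ selects, so $Y_a\in[0,1]$. All other selected entries lie in $\mathcal T_z$. Lemma 7.2 therefore gives $f(\bar{\mathcal R})\le12\kappa k+\kappa\sum_aY_a$. Since $\sqrt N\le k\le2\sqrt N$,

$$\mathbb EY_a\le\frac4k\ \text{ for all }a\quad\Longrightarrow\quad\frac{\mathbb Ef(\bar{\mathcal R})}{\mathbb E\,\mathrm{OPT}}\le\frac{56}{\sqrt N}.\tag{12}$$

If the initial row were uniform on $V^m$, the type would be independent of the fresh positions. Any selection rule based on the type would then give $Y_a$ a mean of at most $\kappa/m=1/k$. We call this the *uniform-row bound*.

**Proof of Theorem 5.2.** The better of Algorithm 1 and the rule of Proposition 4.1 gives the lower bound.

For the upper bound, replace $N$ by $N'=\min\{N,\lfloor1/(9\eta^2)\rfloor\}$. The hypothesis gives $\eta\le1/58$ and $n\ge(2\kappa N')^{84}$, and $1/\sqrt{N'}\le\max\{1/\sqrt N,4\eta\}$. It thus suffices to verify the premise of (12) when $\sqrt N\le1/(3\eta)$. In that case

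$$\varepsilon N\le\varepsilon k\sqrt N\le\frac{m\ln n}3\le8m\ln y.$$

Fix an agent $a$. For a fixed transcript $B$, let $\psi_B$ map a row to the mean of $Y_a$ when the agent applies its selection rule to $B$ and a type generated from that row. The uniform-row bound gives $\bar\psi_B\le1/k$.

By Lemma 7.1(ii), at most a $1/W$ fraction of the indices $z$ have $\psi_B[z]>1/k+1/y$. For all types, the law of $B$ is at most $e^{\varepsilon N}$ times its law on one fixed type profile. The actual pair $(z,B)$ is therefore exceptional in this sense with probability at most $e^{\varepsilon N}/W\le y^{-12m}\le1/y$. Hence

$$\mathbb E\,\psi_B[z]\le\frac1k+\frac2y.$$

Now generate a transcript $B'$ after replacing $x_a$, in the coordinator's input only, by a copy that is independent given $z$. By privacy, the mean of $Y_a$ when the agent uses $B$ is at most $e$ times its mean when it uses $B'$. Given $z$, the transcript $B'$ is independent of the agent's type and fresh positions. Also $(z,B')$ has the same law as $(z,B)$. Thus

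$$\mathbb EY_a\le e\,\mathbb E\,\psi_B[z]\le e\Big(\frac1k+\frac2y\Big)\le\frac4k.\qquad∎$$

**Proof of Theorem 5.3.** Proposition 4.1 gives the lower bound. For the upper bound we verify the premise of (12), and may assume $k\ge2$.

For a transcript $B$, let $\omega_c(B,x_c)$ be the probability, over agent $c$'s coins, that it sends the messages attributed to it in $B$ when the others send theirs. The agents' coins are independent, so

$$\Pr[B\mid x]=\prod_c\omega_c(B,x_c).$$

Fix an agent $a$, and let $\omega_a(B,R,x_a)$ be the probability that it sends its messages and also selects $R$. For any $B$ that can occur, privacy implies $\omega_c(B,x_c)\le e\,\omega_c(B,x_c')$ for all $c,x_c,x_c'$.

Fix such a $B$. Define functions of an agent's initial row, with expectations over its fresh positions and entries:

$$F_c=\mathbb E\,\omega_c(B,x_c),\qquad G_a=\mathbb E\sum_R\omega_a(B,R,x_a)\big(1-Y_a(R)\big).$$

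Then $0\le F_c\le e\bar F_c$ and $0\le G_a\le e\bar F_a$. For a uniform row the type is independent of the fresh positions, so $\bar G_a\ge(1-1/k)\bar F_a$.

Apply Lemma 7.1(ii) to $G_a/(e\bar F_a)$ and to $F_c/(e\bar F_c)$ for $c\ne a$. For all but an $N/W$ fraction of the indices $z$,

$$G_a[z]\prod_{c\ne a}F_c[z]\ge\Big(1-\frac1k-\frac ey\Big)\Big(1-\frac ey\Big)^{N-1}\prod_c\bar F_c.$$

Average over $z$ and sum over $B$. The agents' draws are independent given $z$, so the left side becomes $1-\mathbb EY_a$. Moreover $\sum_B\prod_c\bar F_c=1$, because this product is the probability of $B$ under independent uniform rows. Consequently

$$\mathbb EY_a\le\frac1k+\frac{eN}y+\frac NW\le\frac2k,$$

and (12) completes the proof. ∎
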